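\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathop{{}\mathbb E}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\rk}{rk}
\title{On explicit binary linear codes which are asymptotically MDS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For all $r \le n$ we construct, in deterministic polynomial time, an $r \times n$ binary matrix in which \emph{every} set $S$ of columns has rank at least
\[
\min\{|S|,r\} - O\left(\frac{n}{(\log\log n)^{1/4}}\right).
\]
This gives explicit binary linear codes of any rate $0<R<1$ which are list decodable from a $1-R$ fraction of adversarial erasures, with lists of size $2^{o(n)}$. No larger fraction is possible with lists of this size. As far as we know, the fraction $1-R$ was previously approached by linear codes only for random erasures, for random codes, or over large alphabets.

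It follows that the weight distribution of these codes is at most $2^{o(n)}$ times the binomial one in a band of width $Rn$ around $n/2$. The width known to follow from achieving capacity under random erasures is $(2^R-1)n$.
\end{abstract}

\section{Introduction}

For a linear code $C \subseteq \F_2^n$ and a set of coordinates $S$, let $C_S$ be the subcode of words supported on $S$. Its dimension is the number of bits lost when $S$ is erased. The weight bounds of Samorodnitsky and Sberlo \cite{SS} for a doubly transitive code of rate $R$ rest on one estimate, which they derive from \cite{KKMPSU}. If $S$ is a random set of density $1-R$, then
\begin{equation}\label{eq:average}
\E_S \dim C_S ~=~ o(n).
\end{equation}
The inequalities of \cite{S1} turn (\ref{eq:average}) into a bound on the weight distribution. What resilience to random erasures implies about random errors was studied further in \cite{S2,HSS}, and the sharp threshold was recently found in \cite{HKMU}.

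We ask for a specific binary code in which (\ref{eq:average}) holds for \emph{all} sets $S$ of this density. Such a code is MDS up to an error of $o(n)$. Double transitivity does not suffice for this. In a Reed-Muller code of rate $R$, the words supported on a subcube of constant codimension form a Reed-Muller code of rate $R-o(1)$, so this subcode has dimension $\Omega(n)$.

The question is a form of a known problem, that of attaining the capacity of list decoding from erasures by explicit binary codes. Random linear codes attain it \cite{G}. Explicit codes approach it over sufficiently large alphabets \cite{TVZ,AEL}. Their concatenations with binary inner codes are not known to do so, the difficulty being that the adversary may divide the erasures unevenly among the inner blocks. The explicit binary codes of \cite{G,BDT} have short lists, but they are designed for erasure fractions close to $1$ and their rates are below capacity. A closely related problem is to extract almost all the entropy of a bit-fixing source. This was done in \cite{GRS}, by a map which is not linear.

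Our main result is a construction which is binary, linear and of optimal rate, with lists of subexponential size. We write $H_S$ for the submatrix of $H$ formed by the columns in $S$. Logarithms are to base $2$.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm which, given a sufficiently large $n$ and any $0 \le r \le n$, outputs in time $n^{O(1)}$ a matrix $H \in \F_2^{r \times n}$ of rank $r$ such that
\[
\rk H_S ~\ge~ \min\{|S|,r\} - \delta(n) \qquad \text{for all } S \subseteq [n].
\]
Here $\delta(n) = O\big(n/(\log\log n)^{1/4}\big)$, and the implied constant is absolute.
\end{theorem}

To our knowledge, no explicit construction with $\delta(n)=o(n)$ was known for any fixed ratio $0<r/n<1$.

In the next two corollaries $H$ is the matrix of the theorem, $C$ is its kernel, $R = 1-r/n$ is the rate of $C$, and $\delta=\delta(n)$. Recall that the $j$-th generalized Hamming weight $d_j$ is the smallest size of the support of a $j$-dimensional subcode, and that always $d_j \le r+j$ \cite{W}.

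\begin{corollary}\label{cor:erasures}
\leavevmode
\begin{itemize}
\item If any $(1-R)n$ or fewer coordinates of a word of $C$ are erased, the codewords agreeing with the remaining coordinates form an affine space of dimension at most $\delta$. This space can be found in polynomial time.

\item For all $\delta < j \le \dim C$ we have $d_j \ge r+j-\delta$.

\item Encode a uniform $r$-bit message $s$ as a uniform solution $c$ of $Hc=s$. Then any $n-r$ coordinates of $c$ carry at most $\delta$ bits of information about $s$. That is, this scheme attains the capacity of the binary wiretap channel of type II \cite{OW}, in the sense of weak secrecy.

\item One can construct in polynomial time an $n\times n$ binary matrix in which every $s \times t$ submatrix has rank at least $\min\{s,t\}-\delta(2n)$.
\end{itemize}
\end{corollary}

Since the erasure pattern is now arbitrary, weight bounds follow by a direct count.

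\begin{corollary}\label{cor:weights}
Let $a_i$ be the number of words of $C$ at distance $i$ from an arbitrary fixed point of $\F_2^n$, and let $i^\ast=\min\{i,n-i\}$. Then
\[
a_i ~\le~ (n+1)\,2^{\delta}\cdot
\begin{cases}
\binom{n}{i^\ast}\Big/\binom{(1-R)n}{i^\ast} & \text{if } i^\ast \le \frac{1-R}{2}\, n,\\[6pt]
\binom{n}{i^\ast}\,|C|\,\big/\,2^n & \text{otherwise.}
\end{cases}
\]
\end{corollary}

Thus the upper bound is that of a random code, up to a factor of $2^{o(n)}$, in a band of relative width $R$ around $n/2$. For doubly transitive codes this is shown in \cite{SS} with width $R^{2\ln 2}$, and the inequality of \cite{S2} gives width $2^R-1$ (see \cite{HSS}). Both are smaller than $R$ for all $0<R<1$.

\begin{remark}
The theorem is asymptotic, and its bound is informative only for very large $n$. It does not give lists of polynomial size, which random linear codes have at any fixed gap from capacity \cite{G}. It also gives no bound on the minimal distance.
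\end{remark}

The proof, like that of (\ref{eq:average}), uses symmetry, but the symmetries are not permutations. Over an extension field, multiplying the columns of $H$ by nonzero scalars changes the rank of no set of columns. Our matrix consists of several copies of the parity check matrix of a BCH code, with coefficients that depend on the low binary digits of the exponent. Its rows fall into groups, and suitable rescalings of the columns alter one group while leaving the others almost unchanged. We deduce that, on every $S$, the rank of $H$ is almost as large as the rank of \emph{each} member of a large family of matrices. It remains to find a good member of the family for a given $S$, and this can be done at random.

Several tools come from elsewhere. Bounding the drops in rank of a polynomial matrix by the degree of a minor is standard in the study of rank condensers and subspace designs \cite{GR,GK}. The argument with a largest minimizer in Lemma~\ref{lem:sample} is the one behind the Harder-Narasimhan filtration. Lemma~\ref{lem:pin} is a variant of the pinning lemma \cite{M,RT}, which was applied to linear systems in \cite{CEGHR}.

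\section{Proofs}

\subsection{The construction}

Throughout, $n$ is sufficiently large and implied constants are absolute. Let
\[
\lambda=\big\lfloor(\log\log n)^{1/4}\big\rfloor,\qquad b=\lambda^3,\qquad k=\lambda^4,\qquad M=2\lambda^4+1 .
\]
Let $m$ be the least integer for which $N=2^m-1$ satisfies $bN\ge n$. Then $bN\le 3n$ and $\log m=(1+o(1))\lambda^4$. Let
\[
v=3\lceil\log m\rceil,\qquad y=\lambda v,\qquad q=\Big\lfloor\frac{m}{ky}\Big\rfloor,\qquad w=qy .
\]
Note that $b,k,v,y$ are polynomial in $\lambda$, hence $m^{o(1)}$, and that $m-ky<kw\le m$.

We have to prove the theorem with $\delta=O(n/\lambda)$. If $r<N$, any matrix of rank $r$ will do, so assume $r\ge N$. Let
\[
T=\lfloor r/m\rfloor,\qquad E=\{1,3,5,\dots,2T-1\},\qquad\text{so that}\qquad \frac{N}{2m}\le T\le\frac{bN}{m}.
\]
For an integer $e$, let $\bar e\in[0,2^w)$ be its residue modulo $2^w$.

Let $K=\F_2(\gamma)$ be the field with $2^m$ elements. Define a vector $\phi=(\phi_1,\dots,\phi_b)$ of polynomials over $\F_2$, and its univariate specialization $P$, by
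\[
\phi_i(z_1,\dots,z_b)=z_i\prod_{i'\ne i}(1+z_{i'}),\qquad P(z)=\phi\big(z,z^M,\dots,z^{M^{b-1}}\big).
\]
Writing $z^h=\prod_i z_i^{h_i}$, we have
\begin{equation}\label{eq:phi}
\phi(z_1,\dots,z_b)~=\sum_{h\in\{0,1\}^b} z^h\cdot h .
\end{equation}

Consider the matrix over $K$ with rows indexed by $e\in E$, columns indexed by $(i,x)\in[b]\times K^\ast$, and entries
\[
P_i\big(\gamma^{\bar e}\big)\cdot x^e .
\]
Expand each row into $m$ binary rows, using a basis of $K$ over $\F_2$. This gives a binary matrix $H^0$ with $mT\le r$ rows and $bN\ge n$ columns. To obtain $H$, keep any $n$ columns, discard redundant rows, and add rows until the rank is $r$.

The minimal polynomial of $\gamma$ can be found by exhaustive search, so all of this takes time $n^{O(1)}$. The last two operations do not decrease the rank of any set of columns. It therefore suffices to prove the rank bound for $H^0$.

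\subsection{Proof of Theorem~\ref{thm:main}}

For $h\in K^b$ and $a\in\Z_N$, let $h\otimes x^a$ denote the row $(i,x)\mapsto h_ix^a$. For a family of rows and a set $S\subseteq[b]\times K^\ast$, we denote by $\rk_S$ the dimension over $K$ of the span of their restrictions to $S$. Multiplying all rows of a family by the same function $x^a$ does not change $\rk_S$.

The $m$ binary components of a row over $K$ have the same $K$-span as its $m$ Frobenius conjugates. Since $P$ has binary coefficients, this gives $\rk H^0_S=\rk_S\cH$, where
\[
\cH~=~\Big\{P\big(\gamma^{2^j\bar e}\big)\otimes x^{2^je}~:~0\le j<m,~e\in E\Big\}.
\]

We think of $j$ as a position in an $m$-digit binary expansion. Multiplication by $2$ modulo $N$ rotates these digits. Divide the positions $[0,kw)$ into $k$ \emph{blocks} $[gw,(g+1)w)$, $0\le g<k$, and divide each block into $q$ consecutive \emph{segments} of length $y$. Call a position $j\in[0,kw)$ \emph{good} if its residue modulo $y$ lies in $[v,y-v)$. For a segment $p$ let
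\[
A_p~=~\big\{2^je~:~j\in p\text{ is good},~e\in E\big\}~\subseteq~\Z_N .
\]

We now define the family with which $\cH$ is compared. Let $\mathbf h=(h_g)$ assign a vector $h_g\in\{0,1\}^b$ to each block, and let $\mathbf a=(a_p)$ assign an element $a_p\in\Z_N$ to each segment. Set
\[
\cR(\mathbf h,\mathbf a)~=~\big\{h_g\otimes x^{a}~:~0\le g<k,~p\text{ is a segment of block }g,~a\in A_p+a_p\big\}.
\]

\begin{proposition}\label{pro:compare}
For all $S$, $\mathbf h$ and $\mathbf a$ we have $\rk_S\cH\ge\rk_S\cR(\mathbf h,\mathbf a)-O(n/\lambda)$.
\end{proposition}

\begin{proposition}\label{pro:exists}
For every $S$ there are $\mathbf h$ and $\mathbf a$ with $\rk_S\cR(\mathbf h,\mathbf a)\ge\min\{|S|,r\}-O(n/\lambda)$.
\end{proposition}

Together the two propositions give $\rk H^0_S\ge\min\{|S|,r\}-O(n/\lambda)$ for every $S$, which proves the theorem. \qed

\subsection{Proof of Proposition~\ref{pro:compare}}

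We need a fact about specializations of polynomial matrices. It is proved in the Appendix.

\begin{lemma}\label{lem:specialize}
Let $B(z_1,\dots,z_b)=\sum_{h\in\{0,1\}^b}z^hB_h$, where the $B_h$ are matrices over $K$ of the same size. Let $\Xi\subseteq K$ have $m$ elements. Then for each $h$ there is $\xi\in\Xi$ with
\[
\rk B\big(\xi,\xi^M,\dots,\xi^{M^{b-1}}\big)~\ge~\Big(1-\frac1\lambda\Big)\rk B_h .
\]
\end{lemma}

Let $\gamma_g=\gamma^{2^{(g+1)w}}$. This is a conjugate of $\gamma$, so $1,\gamma_g,\dots,\gamma_g^{m-1}$ are distinct. For $\tau=(\tau_g)\in\{0,\dots,m-1\}^k$ let
\[
\cH(\tau)~=~\Big\{P\big(\gamma^{2^j\bar e}\,\gamma_g^{\tau_g}\big)\otimes x^{2^je}~:~0\le g<k,~j\text{ is good and in block }g,~e\in E\Big\}.
\]
We pass from $\cR(\mathbf h,\mathbf a)$ to $\cR(\mathbf h,\mathbf 0)$, then to some $\cH(\tau)$, and then to $\cH$.

\textbf{Step 1:} $\rk_S\cR(\mathbf h,\mathbf 0)\ge\rk_S\cR(\mathbf h,\mathbf a)-N$.

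Write each $a_p$ as an $m$-digit binary number. Let $a^\ast$ be an $m$-digit number which agrees with $a_p$ on the segment $p$, for every $p$.

Let $j$ be a good position in $p$. Then $a_p-a^\ast$ is a difference of two $m$-digit numbers whose digits vanish on $p$, and in particular in positions $j-v,\dots,j$. Multiplication by $2^{-j}$ modulo $N$ turns each of them into an even number smaller than $2^{m-v}$. Hence there is an even integer $\Delta$, with $|\Delta|<2^{m-v}$, such that for all $e$
\[
a_p+2^je~\equiv~a^\ast+2^j(e+\Delta)\pmod N .
\]
We have $e+\Delta\in E$ for all but at most $2^{m-v}$ elements $e\in E$. So all but at most $m2^{m-v}\le N$ rows of $\cR(\mathbf h,\mathbf a)$ are rows of $\cR(\mathbf h,\mathbf 0)$ multiplied by $x^{a^\ast}$.

\textbf{Step 2:} there is $\tau$ with $\rk_S\cH(\tau)\ge\rk_S\cR(\mathbf h,\mathbf 0)-r/\lambda$.

We replace the rows one block at a time. Suppose it is the turn of block $g$. Let $W\subseteq K^S$ be the space of vectors orthogonal to the current rows of all the other blocks. The rank of the whole family is $|S|-\dim W$ plus the rank of the rows of block $g$, viewed as functionals on $W$.

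For a good $j$ in block $g$ and for $e\in E$, put $\theta=\gamma^{2^j\bar e}$ and consider the row
\[
\phi\big(\theta z_1,\theta^Mz_2,\dots,\theta^{M^{b-1}}z_b\big)\otimes x^{2^je}.
\]
Let $B(z_1,\dots,z_b)$ be the matrix of values of these rows on a basis of $W$. By (\ref{eq:phi}), the rows of its coefficient $B_{h_g}$ are nonzero multiples of the functionals $h_g\otimes x^{2^je}$. These are the rows of block $g$ in $\cR(\mathbf h,\mathbf 0)$. On the other hand, substituting $z_i=\xi^{M^{i-1}}$ with $\xi=\gamma_g^{\tau_g}$ gives the rows of block $g$ in $\cH(\tau)$.

The matrix $B$ has at most $wT$ rows. By Lemma~\ref{lem:specialize} we can choose $\tau_g$ so that the replacement lowers the rank by at most $wT/\lambda$. The total loss is at most $kwT/\lambda\le r/\lambda$.

\textbf{Step 3:} $\rk_S\cH\ge\rk_S\cH(\tau)-N$ for every $\tau$.

Let $a=\sum_g\tau_g2^{(g+1)w}$. Fix a good position $j$ in block $g$, and let $d(g')\in[0,m)$ be the residue of $(g'+1)w-j$ modulo $m$. Since $j$ is good and $kw\le m$,
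\[
1\le d(g)\le w-v,\qquad\text{and}\qquad w\le d(g')\le m-v\quad\text{for } g'\ne g .
\]
Hence the integer $\Delta=\sum_{g'}\tau_{g'}2^{d(g')}$ is even, and
\[
0\le\Delta\le km2^{m-v},\qquad 2^j\Delta\equiv a \pmod N,\qquad \Delta\equiv\tau_g2^{d(g)}\pmod{2^w}.
\]
Call $e\in E$ exceptional for $j$ if $e+\Delta\notin E$, or if $\bar e+\tau_g2^{d(g)}\ge2^w$. The first condition holds for at most $km2^{m-v}$ values of $e$. The second holds for at most $m2^{m-v}$ values, because $E\subseteq[0,2^m)$ and $\tau_g2^{d(g)}\le m2^{w-v}$.

If $e$ is not exceptional, then $e'=e+\Delta$ lies in $E$ and $\overline{e'}=\bar e+\tau_g2^{d(g)}$. As $j+d(g)=(g+1)w$, the row of $\cH$ indexed by $(j,e')$ is
\[
P\big(\gamma^{2^j\bar e}\,\gamma_g^{\tau_g}\big)\otimes x^{2^je+a}.
\]
So multiplication by $x^a$ takes all but at most $(k+1)m^22^{m-v}\le N$ rows of $\cH(\tau)$ to rows of $\cH$.

The three steps lose at most $2N+r/\lambda=O(n/\lambda)$ in total. \qed

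\subsection{Proof of Proposition~\ref{pro:exists}}

Let $X$ be the $N$-dimensional space of functions $c:K^\ast\to K$. For $D\subseteq K^\ast$, let $X_D$ be the subspace of functions supported on $D$. For $A\subseteq\Z_N$ define a linear map on $X$ by
\[
F_A(c)~=~\Big(\sum_{x\in K^\ast}c(x)\,x^a\Big)_{a\in A}.
\]
Let $\rho(A,D)=\dim F_A(X_D)$. This is the dimension of the span of the monomials $x^a$, $a\in A$, as functions on $D$. Rescaling columns shows that $\rho(A+a,D)=\rho(A,D)$, and the Frobenius automorphism shows that $\rho(2A,D)=\rho(A,D)$.

The first two lemmas deal with a single copy of $K^\ast$. Put $\alpha=(1-4/\lambda)\,yT$.

\begin{lemma}\label{lem:segment}
For every segment $p$ and every $D\subseteq K^\ast$ with $|D|\ge N/b$ we have $\rho(A_p,D)\ge\alpha$.
\end{lemma}

\begin{proof}
Let $\ell=\lfloor\log(m/2b)\rfloor$ and $u=\lambda^2$. Then $\ell=(1+o(1))\lambda^4$, $\ell\le v$, and all elements of $E$ are smaller than $2^{m-\ell}$. The good positions in $p$ are $y-2v$ consecutive integers. Among them choose $t=\lfloor(y-2v)/\ell\rfloor$ intervals $J_1<\dots<J_t$, each with $\ell-u$ positions, whose starting points are $\ell$ apart.

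Let $V_\nu$ be the span, on $D$, of the monomials $x^{2^je}$ with $j\in J_\nu$ and $e\in E$. Fix $\nu$ and let $V=V_1+\dots+V_{\nu-1}$. We claim that
\begin{equation}\label{eq:increment}
\dim(V+V_\nu)-\dim V~\ge~(\ell-u-1)\,T .
\end{equation}
Multiplying all exponents by a power of $2$, we may assume that $J_\nu=[0,\ell-u)$. The positions in the earlier intervals then satisfy $-y\le j\le-u-1$.

Let $L=2^{m-u}$, and let $Q$ be the space of polynomials of degree less than $L$, restricted to $D$. Let $s=\lfloor|D|/L\rfloor$, so that $2^u/2b\le s\le2^u$. Monomials of degree less than $|D|$ are independent on $D$. Therefore the spaces $x^{iL}Q$, $0\le i<s$, form a direct sum. The exponents $2^je$ defining $V_\nu$ are smaller than $L$, and they are distinct because $e$ is odd. So $V_\nu\subseteq Q$ and $\dim V_\nu=(\ell-u)T$.

For an earlier position $j$ and for $0\le i<s$ we have
\[
iL+2^je~\equiv~2^j\big(e+i\,2^{-j-u}\big)\pmod N,
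\]
and $i\,2^{-j-u}$ is an even integer in $[0,2^y)$. Hence all the spaces $x^{iL}V$ lie in the span of one set of at most $y(T+2^y)\le2yT$ monomials. This span contains the direct sum of the $s$ spaces $x^{iL}(V\cap Q)$. It follows that
\[
\dim(V\cap V_\nu)~\le~\dim(V\cap Q)~\le~\frac{2yT}{s}~\le~\frac{4by}{2^u}\,T~\le~T,
\]
which proves (\ref{eq:increment}). Summing over $\nu$, we get
\[
\rho(A_p,D)~\ge~t(\ell-u-1)\,T~\ge~(y-3v)\Big(1-\frac{u+1}{\ell}\Big)T~\ge~\alpha . \qedhere
\]
\end{proof}

Next we pass from the spaces $X_D$ to their subspaces. For a block $g$, let $L_g$ be the random linear map $F_A$, where $A$ is the union of the sets $A_p+a_p$ over the segments $p$ of this block, and the $a_p$ are independent and uniform in $\Z_N$.

\begin{lemma}\label{lem:sample}
Let $D\subseteq K^\ast$, and let $k_D=\Big\lceil1+\frac{|D|+N/b}{q\alpha}\Big\rceil$. For every block $g$ and every subspace $Y\subseteq X_D$,
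\[
\E\dim L_g(Y)~\ge~\frac{\dim Y-N/b}{k_D}.
\]
\end{lemma}

\begin{proof}
Let $\kappa=\alpha/(|D|+N/b)$. Since $\alpha\le ybN/m\le N/b$, we have $\kappa\le1$. Fix a segment $p$, and define a function on the subspaces of $X_D$ by
\[
f(Y)~=~\E_{a\in\Z_N}\dim F_{A_p+a}(Y)-\kappa\dim Y .
\]
For any linear map $F$, the function $Y\mapsto\dim F(Y)$ is submodular. Hence
\[
f(Y+Y')+f(Y\cap Y')~\le~f(Y)+f(Y').
\]
So a sum of minimizers of $f$ is a minimizer, and there is a minimizer $Y^\ast$ containing all the others.

Multiplication by the function $x$ only shifts $a$ by one, so it preserves $f$, and therefore it preserves $Y^\ast$. This operator is diagonal with distinct eigenvalues. Thus $Y^\ast=X_{D'}$ for some $D'\subseteq D$, and $f(Y^\ast)=\rho(A_p,D')-\kappa|D'|$. If $|D'|\ge N/b$, this is nonnegative by Lemma~\ref{lem:segment}. Otherwise it is at least $-\kappa N/b$. We conclude that for all $Y\subseteq X_D$
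\begin{equation}\label{eq:onesegment}
\E_a\dim F_{A_p+a}(Y)~\ge~\kappa\,(\dim Y-N/b).
\end{equation}

Let $Y_\nu$ be the intersection of $Y$ with the kernels of the maps $F_{A_p+a_p}$ for the first $\nu$ segments of the block. Applying (\ref{eq:onesegment}) to $Y_\nu$ gives
\[
\E\big(\dim Y_{\nu+1}-N/b\big)~\le~(1-\kappa)\,\E\big(\dim Y_\nu-N/b\big).
\]
We may assume that $\dim Y\ge N/b$. Since $\dim L_g(Y)=\dim Y-\dim Y_q$, the lemma follows from $1-(1-\kappa)^q\ge\frac{q\kappa}{1+q\kappa}\ge\frac1{k_D}$.
\end{proof}

Roughly, Lemma~\ref{lem:sample} says that one block removes a $1/k_D$ fraction of the dimensions which are left. If we simply spent $k_D$ blocks on each copy of $K^\ast$, a constant fraction of the dimensions might survive. Combining the copies by the vectors $h_g$ avoids this loss, as we now show.

Identify $h\in\F_2^b$ with the linear map $X^b\to X$ given by $(c_1,\dots,c_b)\mapsto\sum_ih_ic_i$. The $i$-th unit vector is then the projection $\pi_i$ on the $i$-th component. For subspaces $Y,Y'\subseteq X$ let
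\[
d(Y,Y')~=~\dim(Y+Y')-\dim Y'~=~\dim Y-\dim(Y\cap Y').
\]
This function satisfies the triangle inequality, and for any linear map $L$
\begin{equation}\label{eq:lipschitz}
\dim L(Y')~\ge~\dim L(Y)-d(Y,Y').
\end{equation}

Let $f_1,f_2,\dots$ be independent and uniform in $\F_2^b$. Let $t$ be uniform in $\{0,\dots,\lambda^2-1\}$ and independent of them. Define a random subspace of $X^b$ by
\[
Z~=~\ker f_1\cap\dots\cap\ker f_t .
\]

\begin{lemma}\label{lem:pin}
Let $W\subseteq X^b$ be a fixed subspace and let $i\in[b]$. Put $V=W\cap Z$ and $V^-=V\cap\ker\pi_i$. If $h$ is uniform in $\F_2^b$ and independent of $Z$, then
\[
\E\,d\big(\pi_i(V),\,h(V^-)\big)~\le~3N/\lambda^2 .
\]
\end{lemma}

\begin{proof}
Let $F:X^b\to X$ be a linear map. The numbers $\E\dim F(W\cap\ker f_1\cap\dots\cap\ker f_s)$, $s=0,1,\dots$, are nonincreasing and lie in $[0,N]$. Averaging their first $\lambda^2$ differences gives
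\begin{equation}\label{eq:telescope}
\E\big(\dim F(V)-\dim F(V\cap\ker h)\big)~\le~N/\lambda^2 .
\end{equation}
The quantity in the expectation equals $\dim F(V)+\dim h(V)-\dim\,(F,h)(V)$, which is symmetric in $F$ and $h$. Taking $F=\pi_i$, we obtain
\begin{equation}\label{eq:first}
\E\,d\big(h(V),h(V^-)\big)~\le~N/\lambda^2 .
\end{equation}

Now let $F=h'$ be uniform in $\F_2^b$ and independent of $h$ and $Z$. The space $h'(V\cap\ker h)$ is contained both in $h'(V)$ and in $(h+h')(V)$. So (\ref{eq:telescope}) gives $\E\,d\big(h'(V),(h+h')(V)\big)\le N/\lambda^2$. The pair $(h',h+h')$ is uniform, so this bound holds for any two uniform vectors which are independent of each other and of $Z$. We apply it to the pairs $(h+\pi_i,h')$ and $(h',h)$. Since $\pi_i(V)\subseteq(h+\pi_i)(V)+h(V)$, the triangle inequality gives
\[
\E\,d\big(\pi_i(V),h(V)\big)~\le~\E\,d\big((h+\pi_i)(V),h(V)\big)~\le~2N/\lambda^2 .
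\]
Adding (\ref{eq:first}) completes the proof.
\end{proof}

We return to the proposition. Let
\[
r^\ast~=~(k-2b)\,q\alpha-N~=~\Big(1-\frac2\lambda\Big)\Big(1-\frac4\lambda\Big)kwT-N~=~r-O(n/\lambda).
\]
If $r^\ast<0$ there is nothing to prove. Otherwise, since $\rk_S$ is monotone in $S$, it suffices to treat sets with $|S|\le r^\ast$.

Write $S=\bigcup_i\{i\}\times S_i$, and let $k_i=k_{S_i}$ be the integers from Lemma~\ref{lem:sample}. Then
\[
\sum_{i=1}^bk_i~\le~2b+\frac{|S|+N}{q\alpha}~\le~k .
\]
So we can allot $k_i$ blocks to each $i$, with no block used twice. For $0\le i\le b$ let
\[
U_i~=~X_{S_1}\oplus\dots\oplus X_{S_i}\oplus0\oplus\dots\oplus0~\subseteq~X^b .
\]
A choice of $\mathbf a$ fixes the maps $L_g$, and
\begin{equation}\label{eq:corank}
|S|-\rk_S\cR(\mathbf h,\mathbf a)~=~\dim\Big(U_b\cap\bigcap_g\ker(L_g\circ h_g)\Big).
\end{equation}

We choose the pairs $(L_g,h_g)$ one at a time, first for the blocks allotted to $i=1$, then for those allotted to $i=2$, and so on. Let $G$ be the intersection of the kernels of the maps $L_g\circ h_g$ chosen so far. For a subspace $W\subseteq X^b$ let $\Phi(W)=\E\dim(W\cap Z)$. When $s$ of the $k_i$ blocks allotted to $i$ have been treated, define the potential
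\[
\Psi~=~\frac{s}{k_i}\,\Phi(G\cap U_i)+\Big(1-\frac{s}{k_i}\Big)\,\Phi(G\cap U_{i-1}).
\]
The definitions for $(i,k_i)$ and for $(i+1,0)$ agree. Initially $\Psi=0$, and at the end $\Psi=\Phi(G\cap U_b)$.

Consider one step, which treats a block $g$ allotted to $i$. Let $V=G\cap U_i\cap Z$. Then $V^-=V\cap\ker\pi_i$ equals $G\cap U_{i-1}\cap Z$. Put
\[
\beta~=~\Phi(G\cap U_i)-\Phi(G\cap U_{i-1})~=~\E\dim\pi_i(V).
\]
First increase $s$ by one. This raises $\Psi$ by $\beta/k_i$.

Next, intersect $G$ with $\ker(L_g\circ h)$, where $L_g$ is random as above, $h$ is uniform, and $L_g,h,Z$ are independent. In expectation this lowers $\Phi(G\cap U_i)$ by $\E\dim L_g(h(V))$, and it lowers $\Phi(G\cap U_{i-1})$ by $\E\dim L_g(h(V^-))$. The first quantity is at least the second. We bound the second using (\ref{eq:lipschitz}), Lemma~\ref{lem:pin}, and Lemma~\ref{lem:sample} for the subspace $\pi_i(V)\subseteq X_{S_i}$:
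\[
\E\dim L_g\big(h(V^-)\big)~\ge~\E\dim L_g\big(\pi_i(V)\big)-\frac{3N}{\lambda^2}~\ge~\frac{\beta-N/b}{k_i}-\frac{3N}{\lambda^2}.
\]
Hence there is a choice of $L_g$ and $h_g=h$ for which the whole step raises $\Psi$ by at most $\frac{N}{bk_i}+\frac{3N}{\lambda^2}$.

Summing over all the steps, we find that at the end
\[
\Phi(G\cap U_b)~\le~N+\frac{3kN}{\lambda^2}~=~N+3\lambda^2N .
\]
The subspace $Z$ always has codimension at most $\lambda^2N$. Therefore
\[
\dim(G\cap U_b)~\le~N+4\lambda^2N~=~O(n/\lambda).
\]
For the blocks which were not allotted, choose $L_g$ and $h_g$ arbitrarily. This can only decrease the dimension. The proposition now follows from (\ref{eq:corank}). \qed

\subsection{Proof of Corollary~\ref{cor:erasures}}

Since $\dim C_S=|S|-\rk H_S$, Theorem~\ref{thm:main} says that for all $S$
\begin{equation}\label{eq:worst}
\dim C_S~\le~\max\{0,\,|S|-r\}+\delta .
\end{equation}
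The codewords which agree with a given codeword outside $S$ form a coset of $C_S$, and Gaussian elimination finds this coset. This proves the first claim. If $\dim C_S\ge j>\delta$, then (\ref{eq:worst}) forces $|S|\ge r+j-\delta$, which is the second claim.

For the third claim, note that $c$ is uniform in $\F_2^n$. Let $S$ be the set of the $r$ unobserved coordinates. Given the observed coordinates, $Hc$ is uniform on an affine space of dimension $\rk H_S\ge r-\delta$.

For the last claim, take the $n\times2n$ matrix given by the theorem. Row operations and a permutation of the columns bring it to the form $[\,I\mid B\,]$, and they preserve the conclusion of the theorem. Let $B'$ be an $s\times t$ submatrix of $B$. Take the $t$ columns of $B$ which meet $B'$, and the $n-s$ unit columns corresponding to the rows which miss $B'$. Together they have rank $n-s+\rk B'$. This is at least $\min\{n-s+t,\,n\}-\delta(2n)$, as required. \qed

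\subsection{Proof of Corollary~\ref{cor:weights}}

Let $z$ be the fixed point. Replacing it by its complement if necessary, we may assume that $i\le n/2$. Let $i\le s\le n$. Count the pairs $(c,S)$ in which $c\in C$ is at distance $i$ from $z$, and $S$ is a set of size $s$ containing the support of $c+z$. Each such $c$ lies in $\binom{n-i}{s-i}$ pairs. Each $S$ lies in at most $|C_S|$ pairs. By (\ref{eq:worst}),
\[
a_i~\le~2^{\max\{0,s-r\}+\delta}\cdot\frac{\binom ns}{\binom{n-i}{s-i}}~=~2^{\max\{0,s-r\}+\delta}\cdot\frac{\binom ni}{\binom si}.
\]
If $i\le r/2$, take $s=r$. Otherwise take $s=2i$, and use $\binom{2i}{i}\ge2^{2i}/(n+1)$ and $|C|/2^n=2^{-r}$. \qed

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:specialize}}

By the generic rank of a polynomial matrix we mean its rank over the field of rational functions. Let $A(z)$ be a matrix over any field, with entries of degree at most $D$ and with generic rank $\rho$. Then
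\begin{equation}\label{eq:drops}
\sum_\xi\big(\rho-\rk A(\xi)\big)~\le~D\rho,
\end{equation}
where $\xi$ ranges over the field. Indeed, a nonzero $\rho\times\rho$ minor has degree at most $D\rho$, and it vanishes at $\xi$ to order at least $\rho-\rk A(\xi)$.

We work over the algebraic closure $\overline K$ of $K$. For $1\le s\le b$, let $\rho_s$ be the generic rank of
\[
B\big(z_1,\dots,z_{s-1},\,z,\,z^M,\dots,z^{M^{b-s}}\big),
\]
where $z_1,\dots,z_{s-1},z$ are independent variables. The generic rank of a pencil $A_0+zA_1$ is at least the rank of $A_0$ and at least the rank of $A_1$. Applying this to one variable at a time gives $\rho_b\ge\rk B_h$.

Let $s<b$. Over the field $\overline K(z_1,\dots,z_{s-1},z)$, consider the matrix
\[
A(t)~=~B\big(z_1,\dots,z_{s-1},\,t,\,z^M,\dots,z^{M^{b-s}}\big).
\]
It has degree at most one in $t$. Its generic rank is $\rho_{s+1}$, because $z_1,\dots,z_{s-1},t,z^M$ are algebraically independent. Since $M$ is odd, there are $M$ distinct elements $\zeta\in\overline K$ with $\zeta^M=1$. For each of them the automorphism $z\mapsto\zeta z$ takes $A(z)$ to $A(\zeta z)$, so that $\rk A(\zeta z)=\rho_s$. By (\ref{eq:drops}) we have $M(\rho_{s+1}-\rho_s)\le\rho_{s+1}$. Consequently $\rho_1\ge(1-b/M)\,\rho_b$.

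Finally, $B(z,z^M,\dots,z^{M^{b-1}})$ has generic rank $\rho_1$ and degree at most $M^b$. By (\ref{eq:drops}), its rank at some $\xi\in\Xi$ is at least $(1-M^b/m)\,\rho_1$. We have $b/M\le\frac1{2\lambda}$. We also have $M^b/m\le\frac1{2\lambda}$, since $\log M^b=O(\lambda^3\log\lambda)$ while $\log m=(1+o(1))\lambda^4$. The lemma follows. \qed

\end{document}
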